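# THE MINIMAX RATE FOR THE MEASUREMENT ERROR VARIANCE IN A NON-STATIONARY BROWNIAN SPATIAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Brownian motion, multiplied by an unknown function that is bounded away from zero and Hölder of order $\beta\in(0,1]$, is observed at $n$ equally spaced points with independent normal errors of variance at most $t\le 1$. We show that the minimax rate, in probability, for estimating the error variance is $\min\{t,\ r_0+n^{-\beta/3}r_0^{5/6}\}$, where $r_0=(t+1/n)/\sqrt n$. For $t=n^{-\alpha}$ with $1/2<\alpha\le1$, the rate stated by Yang and Zhu (2015) for all $\beta>0$ is therefore attainable if and only if $\beta\ge(2\alpha+1)/4$. For $t=1$ and $\beta<1/4$ the rate is $n^{-5/12-\beta/3}$, which no quadratic form in the data attains. The optimal estimator, which takes $\beta$ and $t$ as known, works near the zeros of the Brownian path.

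*Key words and phrases:* Difference-based estimation, infill asymptotics, local time, minimax lower bound, nugget effect, variance function.

## 1. Introduction

Kriging from noisy data needs a value for the measurement error variance, or nugget, since this value decides how closely the predictor follows the observations. In stationary parametric models the nugget is an easy parameter, estimable at the root-$n$ rate under infill sampling (Chen, Simpson, and Ying (2000); Tang, Zhang, and Banerjee (2021)). The problem is harder when the variance of the process changes over space in an unknown way, because rapid changes in that variance resemble measurement error.

A similar confounding is well understood in nonparametric regression. With a regular design and a mean function that is Hölder of order $\beta$, the error variance can be estimated at the rate $n^{-2\beta}+n^{-1/2}$ and no faster (Wang et al. (2008)). Random designs allow better rates because they contain unusually close pairs of points (Shen et al. (2020); Aronow and Lopatto (2026)). All these rates degenerate as $\beta\to0$.

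We consider the model of Yang and Zhu (2015),

$$Z_i=\sigma(x_i)W(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1.1}$$

Here $\sigma$ is an unknown positive function, $W$ is a standard Brownian motion, and the $\epsilon_i$ are independent $N(0,\theta)$ variables, independent of $W$. Their Theorem 3 concerns $\theta=O(n^{-\alpha})$ with $\alpha>1/2$. It states that a modified likelihood estimator of $\theta$ has error $O_p(n^{-1/2-\min(\alpha,1)})$ whenever $\sigma^2$ is Hölder of any order $\beta>0$.

Munk and Schmidt-Hieber (2010a) had studied (1.1) with errors of fixed size, allowed to be heteroscedastic and non-normal. They obtained the classical rates for the error variance when $\sigma^2$ has Sobolev smoothness above $3/4$, and slower upper bounds for smoothness above $1/2$. The lower bounds of Munk and Schmidt-Hieber (2010a,b) concern $\sigma^2$. We know of no earlier lower bound for $\theta$ that reflects the roughness of $\sigma$.

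We find the minimax rate for $\theta$, in probability and without logarithmic gaps, for every $0<\beta\le1$ and every upper bound $t\le1$ on $\theta$. For $t=n^{-\alpha}$ with $0\le\alpha\le1$ it is

$$n^{-(2\alpha+1)/2}+n^{-(10\alpha+5+4\beta)/12}. \tag{1.2}$$

The first term is the rate stated by Yang and Zhu. The second dominates when $\beta<(2\alpha+1)/4$, and there their statement fails for every estimator, even at a single fixed $\sigma$. On the other hand, the problem is much easier than the analogy with regression suggests. For errors of fixed size, the root-$n$ rate is attainable as soon as $\beta\ge1/4$, and the rate is faster than $n^{-5/12}$ for every $\beta>0$.

Two effects produce the second term. The roughness of $\sigma$ enters the data multiplied by $W$, so it is weak near the zeros of $W$. In addition, $\sigma$ cannot depend on $W$, so weights that oscillate with the level of the path turn the remaining bias into a smaller random error.

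The second effect rests on the classical fact that an additive functional of Brownian motion fluctuates less when its integrand has integral zero (Papanicolaou, Stroock, and Varadhan (1977); Yamada (1986)). Our lower bound lets a rough function imitate noise, as in Wang et al. (2008), and integrates by parts against a prior, as in the van Trees inequality (Gill and Levit (1995)). The direction of that integration by parts is chosen to depend on the Brownian path.

Section 2 constructs the estimator, Section 3 states the upper and lower bounds, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Products of differences

**Definition 1.** For $0<\beta\le1$, $0<a<b$ and $M>0$, the class $\mathcal C$ consists of the functions $\sigma:[0,1]\to[a,b]$ with $|\sigma(x)-\sigma(x')|\le M|x-x'|^\beta$ for all $x,x'$.

Up to the value of $M$, this is the same as a Hölder condition on $\sigma^2$. We assume $\sigma\in\mathcal C$ and $0\le\theta\le t$, where $t\in(0,1]$ may depend on $n$. Put

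$$s=t+\frac1n,\qquad \delta=n^{-2\beta},\qquad u=\Big(\frac{s}{\delta\sqrt n}\Big)^{1/3},\qquad m=2\lceil nu^2\rceil. \tag{2.1}$$

Write $\sigma_i=\sigma(x_i)$, $W_i=W(x_i)$ and $d_i=\sigma_{i+1}-\sigma_i$, so that $|d_i|\le M\sqrt\delta$. Let $\mathcal F_i$ be generated by $W(x)$ for $x\le x_i$ and by $\epsilon_j$ for $j<i$. Define

$$Y_i=(Z_i-Z_{i+1})(Z_{i+2}-Z_{i+1}),\qquad Y_i'=Z_i(Z_{i+2}-Z_{i+1}).$$

By independence of the increments of $W$,

$$E(Y_i\mid\mathcal F_i)=\theta-d_id_{i+1}\Big(W_i^2+\frac1n\Big)-\frac{\sigma_id_{i+1}}n,\qquad E(Y_i'\mid\mathcal F_i)=\sigma_id_{i+1}W_i^2. \tag{2.2}$$

The lag-one autocovariance estimator $\tilde\theta=(n-2)^{-1}\sum_{i=1}^{n-2}Y_i$ has error of order at most $s/\sqrt n+\delta$. This suffices when $u\ge1$.

For $u<1$, the following heuristic motivates the construction. Average the $Y_i$ with weights $K(W_i/u)$, where $\int K=1$. About $nu$ observations contribute, which gives a sampling error of $s/\sqrt{nu}$. The term $d_id_{i+1}W_i^2$ then has size $\delta u^2$. If $\int x^2K(x)\,dx=0$, it cancels across the roughly $1/u$ passages of $W$ through a strip of width $u$, leaving $\delta u^{5/2}$. The choice of $u$ in (2.1) equates the two errors.

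### 2.2. Correcting the weights

Since $W_i$ is not observed, we base the weights on $X_i=(Z_{i-1},\dots,Z_{i-m})$. The path moves within this window, and it is multiplied by a function that is not constant there. We correct for this by approximately solving two differential equations.

For $z\in\mathbb R^m$, let $\bar z$ be the mean of its coordinates. Let $\mathbf 1=(1,\dots,1)$ and $\Delta=\sum_k\partial_k^2$, and define

$$\mathcal LF=\frac1{2m}\sum_{k,l=1}^m(k\wedge l)z_kz_l\,\partial_k\partial_lF,\qquad \Gamma(F,F')=\frac1{2m}\sum_{k,l=1}^m(k\wedge l)z_kz_l\,\partial_kF\,\partial_lF'.$$

Put $J=\lceil1/(4\beta)\rceil$ and

$$y(z)=\frac{\sum_{k>m/2}z_k-\sum_{k\le m/2}z_k}{m\bar z},\qquad \gamma=\Gamma(y,y)(\mathbf 1),\qquad \omega=1-\frac{\Gamma(y,y)}\gamma,\qquad S=\frac1\gamma\sum_{k=0}^{J-1}\omega^k.$$

Given $\lambda\in[0,1]$, a target $F$ and a starting function $G_0$, set $F_0=(\mathcal L+\lambda)G_0-F$. For $j=0,\dots,J-1$, let

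$$\begin{aligned}Q_j&=\frac{SF_j}{(j+1)(j+2)},\qquad G_{j+1}=G_j-y^{j+2}Q_j,\\ F_{j+1}&=-(j+2)\{Q_j\mathcal Ly+2\Gamma(y,Q_j)\}-y(\mathcal L+\lambda)Q_j.\end{aligned} \tag{2.3}$$

This is the power series recursion of the Cauchy–Kovalevskaya theorem, applied to $(\mathcal L+\lambda)G=F$. Let $G$ be its output $G_J$ for $(\lambda,F,G_0)=(1/m,0,1/\bar z)$. Let $H$ be its output for $(\lambda,F,G_0)=(0,G,0)$. Neither function depends on $\sigma$ or $\theta$.

### 2.3. The estimator

Each of $G$, $H$, $\Delta G$ and $\Delta H$ is a polynomial divided by $\bar z^{\,p}$, for a common $p$ depending only on $\beta$. Fix a bounded function $K$, supported in $[1,2]$, with

$$\int K(x)\,dx=1,\qquad \int x^kK(x)\,dx=0\quad\text{for integers } -p\le k\le2,\ k\ne0. \tag{2.4}$$

Such a function exists because these powers are linearly independent on $[1,2]$. For each of the four functions $F$, write

$$F[i]=K(\bar X_i/u)\,\bar X_i\,F(X_i),$$

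with the value zero when $\bar X_i\notin[u,2u]$. For $m<i\le n-2$, put

$$U_i=G[i]Y_i+\frac{H[i]Y_i'}m,\qquad D_i=G[i]+\frac12\Big\{(\Delta G)[i]Y_i+\frac{(\Delta H)[i]Y_i'}m\Big\}.$$

If $u<1$ and $\sum_iD_i>nu^{5/4}$, take the ratio $\sum_iU_i/\sum_iD_i$. Otherwise take $\tilde\theta$. The estimator $\hat\theta$ is the projection of this value onto $[0,t]$.

## 3. Theoretical Results

Define

$$r=\frac s{\sqrt n}\max(1,u^{-1/2})=\max\Big\{\frac s{\sqrt n},\ n^{-\beta/3}\Big(\frac s{\sqrt n}\Big)^{5/6}\Big\},\qquad \rho=\min(t,r).$$

Unless stated otherwise, the constants $c$, $C$ and $n_0$ depend only on $(\beta,a,b,M)$. In particular, they do not depend on $t$.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n\ge3$ and $t\in(0,1]$,*

$$\sup_{\sigma\in\mathcal C,\ 0\le\theta\le t}P_{\sigma,\theta}\big(|\hat\theta-\theta|>C_\varepsilon\rho\big)\le\varepsilon.$$

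**Theorem 2.** *There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $t\in(0,1]$, every estimator $\check\theta$ satisfies*

$$\sup_{\sigma\in\mathcal C,\ t/2\le\theta\le t}P_{\sigma,\theta}\big(|\check\theta-\theta|\ge c\rho\big)\ge\frac13.$$

**Remark 1.** Theorems 1 and 2 identify $\rho$ as the minimax rate, and (1.2) is a special case. When $\beta\ge3/4$ we have $u\ge1$ for every $t$, and the proof of Theorem 2 then uses only a constant $\sigma$. Assuming more smoothness therefore cannot improve the rate.

The unfavourable function in Theorem 2 may change with $n$. The next result removes this dependence.

**Theorem 3.** *Let $\beta<1$. There is $c>0$ with the following property. For any sequence $t_n\in(0,1]$, with corresponding rates $\rho_n$, and any estimators $\check\theta_n$, there are a single $\sigma\in\mathcal C$ and values $\theta_n\in[t_n/2,t_n]$ such that*

$$\limsup_{n\to\infty}P_{\sigma,\theta_n}\big(|\check\theta_n-\theta_n|\ge c\rho_n\big)\ge\frac14.$$

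**Remark 2.** Take $t_n=n^{-\alpha}$ with $1/2<\alpha<3/2$, and let $\beta<\{2\min(\alpha,1)+1\}/4$. Then $\rho_n$ exceeds $n^{-1/2-\min(\alpha,1)}$ by a power of $n$. In this range, the rate in Theorem 3 of Yang and Zhu (2015) cannot hold under its stated assumptions, for their estimator or any other. For larger $\beta$, it is the minimax rate.

Difference-based estimators with fixed weights are quadratic forms in $Z=(Z_1,\dots,Z_n)^T$. Such estimators obey a stronger lower bound.

**Theorem 4.** *There are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $u<1$, every estimator $\check\theta=Z^T\Lambda Z+\lambda_0$ with nonrandom $\Lambda$ and $\lambda_0$ satisfies*

$$\sup_{\sigma\in\mathcal C,\ 0\le\theta\le t}P_{\sigma,\theta}\big(|\check\theta-\theta|\ge c\min\{t,\ ru^{-1/2}\}\big)\ge\frac1{144}.$$

**Remark 3.** Table 1 evaluates the bounds at two noise levels. In both cases, quadratic forms lose a power of $n$.

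Table 1. Rates for estimating $\theta$ when $\sigma$ is rough.

| Noise level | Smoothness | Parametric rate | Minimax rate | Lower bound for quadratic forms |
|---|---|---|---|---|
| $t=1$ | $\beta<1/4$ | $n^{-1/2}$ | $n^{-5/12-\beta/3}$ | $n^{-1/3-2\beta/3}$ |
| $t=1/n$ | $\beta<3/4$ | $n^{-3/2}$ | $n^{-5/4-\beta/3}$ | $n^{-1-2\beta/3}$ |

## 4. Discussion

Our rates are in probability, as is the statement of Yang and Zhu that they correct. The denominator of $\hat\theta$ is governed by the local time of $W$ at zero, whose reciprocal is not integrable, and we do not claim the same upper bound in mean square. The condition $W(0)=0$ matters, since it makes this local time positive almost surely.

The estimator uses $\beta$ and $t$, but not $a$, $b$ or $M$. Its constants may be large when $\beta$ is small, and its purpose is to show that the lower bound is sharp. We have not determined the actual rate of the modified likelihood estimator. Adaptation to $\beta$, and the corresponding problem for fields in higher dimensions, are also left open.

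## Appendix

When $u<1$, (2.1) and $s\ge1/n$ give

$$nu^2\ge n^{4\beta/3},\qquad 2nu^2\le m\le4nu^2,\qquad s=\delta u^2\sqrt{nu^2},\qquad r=\frac s{\sqrt{nu}}=\delta u^{5/2}. \tag{A.1}$$

Consequently,

$$\delta u^2\le s\le\delta mu^2,\qquad \frac{s^2}{mu^2}\le\delta u^2,\qquad \frac1n\le\sqrt\delta\,u^2,\qquad \frac um\le\sqrt s. \tag{A.2}$$

### A.1. Properties of the weights

In Sections A.1 and A.2 we assume $u<1$ and $m<i\le n-2$. Write $\boldsymbol\sigma=(\sigma_{i-1},\dots,\sigma_{i-m})$, and let $\bar\sigma$ be the mean of its coordinates.

A *form* of degree $j$ is a polynomial

$$T(z)=m^{-j}\sum_{k_1,\dots,k_j}c_{k_1\cdots k_j}z_{k_1}\cdots z_{k_j}.$$

For an integer $d\le0$, call $F=T/\bar z^{\,j-d}$ *regular of degree $d$* if $j$ and $\max|c_{k_1\cdots k_j}|$ are bounded in terms of $\beta$ alone. Such an $F$ is homogeneous of degree $d$ and is bounded on $[a,b]^m$ uniformly in $m$.

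The following rules are immediate from the definition.

- Products of regular functions are regular, and so are sums of regular functions of equal degree.
- If $F$ is regular of degree $d$, then $m\,\partial_kF$ is regular of degree $d-1$, uniformly in $k$.
- If the $F_k$ are uniformly regular of degree $d<0$, then $m^{-1}\sum_kF_k$ and $m^{-1}\sum_kz_kF_k$ are regular, of degrees $d$ and $d+1$.

It follows that $\mathcal LF$ is regular of degree $d$, that $m\Delta F$ is regular of degree $d-2$, and that $\Gamma(F,F')$ is regular of degree $d+d'$.

**Lemma 1.** *The functions $G$ and $H$ are regular of degree $-1$, and*

$$|(\mathcal L+1/m)G(\boldsymbol\sigma)|+|\mathcal LH(\boldsymbol\sigma)-G(\boldsymbol\sigma)|\le Cu^{1/2},\qquad |G(\boldsymbol\sigma)-1/\bar\sigma|\le Cu^{2\beta}.$$

*Proof.* At $z=\mathbf 1$, $m\,\partial_ky$ equals $-1$ for $k\le m/2$ and $1$ otherwise. Hence

$$\gamma=\frac1{2m^3}\sum_{j=1}^m\Big(\sum_{k\ge j}m\,\partial_ky(\mathbf 1)\Big)^2\ge\frac1{2m^3}\sum_{l=1}^{m/2}l^2\ge\frac1{48}.$$

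So $y$, $\omega$ and $S$ are regular of degree $0$, and all functions produced by (2.3) are regular of degree $-1$.

We have $S\,\Gamma(y,y)=1-\omega^J$. The product rule $\mathcal L(FF')=F\mathcal LF'+F'\mathcal LF+2\Gamma(F,F')$ then gives

$$(\mathcal L+\lambda)(y^{j+2}Q_j)=y^j(1-\omega^J)F_j-y^{j+1}F_{j+1}.$$

Summing over $j$, we obtain

$$(\mathcal L+\lambda)G_J-F=y^JF_J+\omega^J\sum_{j<J}y^jF_j.$$

Both $y$ and $\omega$ vanish at positive multiples of $\mathbf 1$, and their partial derivatives are $O(1/m)$ on $[a,b]^m$. The coordinates of $\boldsymbol\sigma$ differ by at most $M(m/n)^\beta\le Cu^{2\beta}$. Therefore $|y(\boldsymbol\sigma)|+|\omega(\boldsymbol\sigma)|\le Cu^{2\beta}$. The first bound follows from $2\beta J\ge1/2$. The second holds because $G-1/\bar z$ is $y^2$ times a regular function. ∎

Let $E_w$ denote expectation given $W_{i-m}=w$. Write $\xi_i=O_*(A)$ if, for all $k,l\ge1$,

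$$(E_w|\xi_i|^k)^{1/k}\le C_{k,l}\,A\,(1+|w|/u)^{-l},$$

uniformly in $w$, $i$, $n$, $t$, $\sigma$ and $\theta$. The density of $W_j$ is at most $x_j^{-1/2}$, so

$$\sum_{j=1}^nE(1+|W_j|/u)^{-2}\le Cnu. \tag{A.3}$$

In particular, $\xi_i=O_*(A)$ implies $\sum_iE|\xi_i|^k\le CA^knu$ for $k=1,2$. We also write $I(\xi_i)=\int_{\mathbb R}E_w\xi_i\,dw$.

**Lemma 2.** *Let $F$ be $G$ or $H$. Then $F[i]=O_*(1)$ and $(\Delta F)[i]=O_*(1/(mu^2))$. Moreover,*

$$\begin{aligned}I(F[i])&=uF(\boldsymbol\sigma),& I(F[i]W_i^2)&=u\Big\{\frac mn\mathcal LF(\boldsymbol\sigma)+\frac\theta2\Delta F(\boldsymbol\sigma)\Big\},\\ I((\Delta F)[i])&=0,& I((\Delta F)[i]W_i^2)&=u\,\Delta F(\boldsymbol\sigma).\end{aligned}$$

*Proof.* Given $W_{i-m}=w$, the vector $X_i$ is normal with mean $w\boldsymbol\sigma$. By (A.2), its covariances $\Sigma_{kl}$ satisfy

$$m^{-2}\sum_{k,l}|\Sigma_{kl}|\le b^2m/n+\theta/m\le Cu^2.$$

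An even power of a form $T$ of degree $j$ is again a form with bounded coefficients. Expanding its expectation by Isserlis' formula shows that each conditional $L^k$ norm of $T(X_i)$ is at most $C_k(|w|+u)^j$.

Also, $\bar X_i$ has conditional mean $\bar\sigma w$ and variance at most $Cu^2$. The conditional probability that it lies in $[u,2u]$ is therefore at most $C\exp(-cw^2/u^2)$. By the Cauchy–Schwarz inequality, a regular function of degree $d$ yields a weight that is $O_*(u^{d+1})$. This proves both moment bounds and justifies Fubini's theorem below.

Write $X_i=W_i\boldsymbol\sigma+e$, where $e_k=\sigma_{i-k}(W_{i-k}-W_i)+\epsilon_{i-k}$. The vector $e$ is centred and independent of $W_{i-m}$, and

$$Ee_ke_l=\sigma_{i-k}\sigma_{i-l}\frac{k\wedge l}n+\theta 1\{k=l\}. \tag{A.4}$$

Fix the errors and the increments of $W$ after $x_{i-m}$. Then $W_i$ is a translate of $W_{i-m}$, so we may integrate over $W_i$ instead.

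Let $\Phi$ be $F$ or $\Delta F$, of degree $d\in\{-1,-3\}$, and let $k\in\{0,2\}$. Set

$$f(w)=w^k\Phi(w\boldsymbol\sigma+e),\qquad v=\bar\sigma w+\bar e.$$

As a function of $v$, $f$ is a linear combination of the powers $v^{-p},\dots,v^1$. By (2.4), $\int K(v/u)\,v\,f(w)\,dw$ equals $u/\bar\sigma$ times the coefficient of $v^{-1}$. This is $u$ times the residue of $f(w)$ at its only possible pole.

That residue is the coefficient of $1/w$ in the expansion at infinity of $f(w)=w^{d+k}\Phi(\boldsymbol\sigma+e/w)$. For $d+k=1$, $-1$ and $-3$, the coefficient is respectively $\frac12e^T\nabla^2\Phi(\boldsymbol\sigma)e$, $\Phi(\boldsymbol\sigma)$ and $0$. Taking expectations and using (A.4) gives the four identities. ∎

### A.2. Sums along the Brownian path

Let $k_u=(2u)^{-1}1_{[-u,u]}$.

**Lemma 3.** *If each $\xi_i$ is a function of $(X_i,W_i)$ and $\xi_i=O_*(A)$, then*

$$E\Big|\sum_i\xi_i-\sum_iI(\xi_i)k_u(W_{i-m})\Big|\le CAnu^{3/2}.$$

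*Proof.* Let $h_i(w)=E_w\xi_i$. The variable $\xi_i-h_i(W_{i-m})$ is $\mathcal F_i$-measurable and has mean zero given $\mathcal F_{i-m}$. These variables are therefore uncorrelated at lags of $m$ or more. Their sum has second moment at most $CmA^2nu\le CA^2n^2u^3$.

Next put $g_j=h_{j+m}-I(\xi_{j+m})k_u$. Then $\int g_j=0$ and $|g_j(w)|\le CA(1+|w|/u)^{-4}$. The $N(0,\tau)$ density $\varphi_\tau$ satisfies $|\varphi_\tau(x)-\varphi_\tau(0)|\le x^2\tau^{-3/2}$. Hence, for $l>j$ and $\tau=x_l-x_j$,

$$\begin{aligned}|E\{g_l(W_l)\mid W_j=w\}|&=\Big|\int\{\varphi_\tau(x-w)-\varphi_\tau(0)\}g_l(x)\,dx\Big|\\&\le CA(1+|w|/u)^2\min(1,u^3\tau^{-3/2}).\end{aligned}$$

Since $nu^2\ge1$, the sum of these conditional expectations over $l\ge j$ is at most $CAnu^2(1+|w|/u)^2$ in absolute value. By (A.3),

$$E\Big\{\sum_jg_j(W_j)\Big\}^2\le CA^2nu^2\sum_jE(1+|W_j|/u)^{-2}\le CA^2n^2u^3.\qquad∎$$

### A.3. Proof of Theorem 1

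Projection onto $[0,t]$ does not increase the error and makes it at most $t$. It thus suffices to prove the bound with $r$ in place of $\rho$, before projection.

*Step 1: the unweighted estimator.* The variables $Y_i-E(Y_i\mid\mathcal F_i)$ are uncorrelated at lags of three or more, and $EY_i^2\le C(s+\delta)^2$. By (2.2) and $\sqrt\delta/n\le\delta+n^{-2}$,

$$E|\tilde\theta-\theta|\le C(s/\sqrt n+\delta)=C(1+u^{-3})s/\sqrt n. \tag{A.5}$$

This settles the case $u\ge1$. Assume from now on that $u<1$.

*Step 2: the estimating function.* Put

$$A_i=G[i]-\frac\theta2(\Delta G)[i],\qquad A_i'=H[i]-\frac\theta2(\Delta H)[i].$$

Both are $\mathcal F_i$-measurable, and both are $O_*(1)$ by Lemma 2 and (A.2). We have

$$\Psi_i:=U_i-\theta D_i=A_iY_i+A_i'Y_i'/m-\theta G[i].$$

By (A.2), the variables $Z_{i+1}-Z_i$, $Z_{i+2}-Z_{i+1}$ and $Z_i/m$ have $L^k$ norms under $E_w$ of at most $C_k\sqrt s\,(1+|w|/u)$. Hence $\Psi_i=O_*(s)$.

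Let $R_i=E(\Psi_i\mid\mathcal F_i)$. The variables $\Psi_i-R_i$ are uncorrelated at lags of three or more, so

$$E\Big|\sum_i(\Psi_i-R_i)\Big|\le Cs\sqrt{nu}=Cnur.$$

By (2.2),

$$R_i=-\frac{\theta^2}2(\Delta G)[i]-d_id_{i+1}A_i\Big(W_i^2+\frac1n\Big)+\sigma_id_{i+1}\Big(\frac{A_i'W_i^2}m-\frac{A_i}n\Big).$$

Each of the three terms is $O_*(\delta u^2)$, again by (A.2). In the integrals given by Lemma 2, the terms involving $\theta$ cancel, and

$$I(R_i)=-\frac{um}n\,d_id_{i+1}\,(\mathcal L+1/m)G(\boldsymbol\sigma)+\frac un\,\sigma_id_{i+1}\,(\mathcal LH-G)(\boldsymbol\sigma).$$

Lemma 1 and (A.2) give $|I(R_i)|\le C\delta u^{7/2}$. Since $\sum_jEk_u(W_j)\le Cn$, Lemma 3 yields $E|\sum_iR_i|\le C\delta nu^{7/2}=Cnur$. Thus

$$E\Big|\sum_i(U_i-\theta D_i)\Big|\le Cnur. \tag{A.6}$$

*Step 3: the denominator.* By (A.1), $n\ge u^{-2}$. Hence $\delta\to0$ and $nu^2\to\infty$ uniformly as $u\to0$.

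We have $D_i-G[i]=O_*(s/(mu^2))=O_*(\delta)$. By Lemmas 2 and 3, $(nu)^{-1}\sum_iD_i$ differs in $L^1$ by at most $C(\delta+u^{1/2})$ from

$$\frac1n\sum_iG(\sigma_{i-1},\dots,\sigma_{i-m})\,k_u(W_{i-m}).$$

For small $u$, Lemma 1 shows that this quantity is at least $(2bn)^{-1}\sum_{j\le\lceil n/2\rceil}k_u(W_j)$.

Translating $k_u$ by $h$ changes it by at most $|h|/u$ in $L^1$. For $x\in(x_{j-1},x_j]$ it follows that

$$E|k_u(W(x))-k_u(W_j)|\le Cx^{-1/2}(nu^2)^{-1/2}.$$

Therefore

$$\frac1{nu}\sum_iD_i\ge\frac1{2b}\int_0^{1/2}k_u(W(x))\,dx-o_p(1)$$

as $u\to0$, uniformly in the other parameters. The integral converges almost surely to the local time of $W$ at zero on $[0,1/2]$, which is almost surely positive (Revuz and Yor (1999, Chapter VI)). Given $\varepsilon$, there are thus $c_0>0$ and $0<u_0\le\min(c_0^4,1/2)$ such that

$$P\Big(\sum_iD_i\le c_0nu\Big)\le\varepsilon/2\qquad\text{whenever } u\le u_0.$$

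*Step 4: conclusion.* Suppose $u\le u_0$. Outside the last event, $\sum_iD_i>c_0nu\ge nu^{5/4}$, so the ratio is used. Markov's inequality and (A.6) give the result.

If $u_0<u<1$, then (A.5), (A.6) and the threshold $nu^{5/4}$ give $E|\hat\theta-\theta|\le C(u_0^{-3}+u_0^{-1/4})r$. Markov's inequality again applies. ∎

### A.4. Proofs of Theorems 2 and 3

Both theorems follow from a lower bound around an arbitrary centre.

**Proposition 1.** *Let $\kappa>0$. There are $c>0$ and $n_0$, depending only on $(\kappa,\beta,a,b)$, such that the following holds for $n\ge n_0$ and $t\in(0,1]$. For any $\sigma^0:[0,1]\to[a,b]$ and any estimator $\check\theta$, there are $\theta\in[t/2,t]$ and a continuous function $\phi$, linear between the points $0,x_1,\dots,x_n$, with $\sup|\phi|\le\kappa n^{-\beta}$ and*

$$P_{\sigma^0+\phi,\theta}(|\check\theta-\theta|\ge c\rho)\ge1/3.$$

*Proof.* Constants in this proof may depend on $\kappa$.

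*Step 1: an auxiliary observation.* The inverse of the matrix $(x_i\wedge x_j)$ is $n$ times a tridiagonal matrix of norm at most $4$. The eigenvalues of $(x_i\wedge x_j)$ are therefore at least $1/(4n)$. With $\nu=1/(8n)$, we may write

$$W_i=V_i+\sqrt\nu\,\eta_i,$$

where the $\eta_i$ are independent standard normal variables and $V$ is an independent centred normal vector with covariances $x_i\wedge x_j-\nu1\{i=j\}$.

We reveal $V$ to the statistician. Given $V$ and $\sigma$, the $Z_i$ are independent, and $Z_i$ has the normal density $q$ with mean $\sigma_iV_i$ and variance $\tau=\theta+\nu\sigma_i^2$.

We construct a prior on $\sigma$, independent of $W$ and of the errors, under which the laws $\mathbb Q_\theta$ of $(V,Z)$ satisfy

$$\|\mathbb Q_{\theta_1}-\mathbb Q_{\theta_0}\|_{TV}\le C|\theta_1-\theta_0|/\rho,\qquad \theta_0,\theta_1\in[t/2,t]. \tag{A.7}$$

For the point mass at $\sigma^0$, the Fisher information for $\theta$ is at most $Cn/s^2$. This proves (A.7) when $u\ge1$ or $t\le n^{-3/2}$, since then $\rho\le s/\sqrt n$. Assume from now on that $u<1$ and $t>n^{-3/2}$.

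*Step 2: the prior.* Split $\{1,\dots,n\}$ into consecutive blocks $B$ of length $m$, the last possibly shorter. Let $\ell=(\log n)^2$. For $i\in B$, set

$$\sigma_i=\sigma^0(x_i)+\sqrt{3v_B}\,\zeta_i+\sqrt{v_B'}\,\zeta_i',\qquad v_B=\frac{\kappa^2\delta}{24}\xi_B,\qquad v_B'=\frac{\kappa^2\delta}{8\ell}\xi_B'.$$

Here $\zeta_i$ is uniform on $[-1,1]$, $\zeta_i'$ is standard normal, and $\xi_B$ and $\xi_B'$ have density $2\sin^2(\pi x)$ on $[1,2]$. All these variables are independent. Let $\phi$ be the linear interpolant of $\sigma_i-\sigma^0(x_i)$, with $\phi(0)=0$.

If $|\zeta_i'|\le\log n$, then $|\phi(x_i)|\le\kappa n^{-\beta}$, and so $\tau\ge cs$ for large $n$. The contrary event has probability at most $2e^{-\ell/2}$, and on it we still have $\tau\ge t/2\ge s/(4\sqrt n)$. Writing $E'$ for expectation over $(\zeta_i,\zeta_i')$, we obtain

$$E'\tau^{-k}\le Cs^{-k},\qquad k\le3. \tag{A.8}$$

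Given $V$ and all the $(v_B,v_B')$, the $Z_i$ are independent with densities $p_i=E'q$.

*Step 3: a score.* Let $j(B)$ be the first index of $B$, and let $V_B=V_{j(B)}$. On the first block set $g_B=g_B'=0$. On the other blocks set

$$g_B=V_B^{-2}1\{u<|V_B|\le u\ell\},\qquad g_B'=V_B^{-2}1\{|V_B|>u\ell\}.$$

Define the directional derivative

$$\nabla=\partial_\theta-\sum_B\big(g_B\partial_{v_B}+g_B'\partial_{v_B'}\big).$$

Let $\Pi$ be the joint prior density of the $v_B$ and $v_B'$. It is continuously differentiable with compact support. Given $V$, the density of $Z$ is $f_\theta=\int\Pi\prod_ip_i\,dv\,dv'$. Derivatives in $v$ and $v'$ integrate to zero, so

$$\partial_\theta f_\theta=\int\nabla\Big(\Pi\prod_ip_i\Big)\,dv\,dv'.$$

It follows that $E\int|\partial_\theta f_\theta|\,dz\le\mathcal I^{1/2}$, where $\mathcal I$ is the second moment of $\nabla\log\Pi+\sum_i\nabla\log p_i$ under the joint law. Given $V$, these terms are centred and uncorrelated. With the notation $\|f\|_p^2=\int f^2/p$,

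$$\mathcal I\le\frac C{\delta^2}\sum_BE\big(g_B^2+\ell^2g_B'^2\big)+\sum_iE\|\nabla p_i\|_{p_i}^2. \tag{A.9}$$

*Step 4: a single observation.* Regard $q$ as a function of its argument $z$ and of $\sigma=\sigma_i$. Put $\mathcal D=-V_i\partial_z+\nu\sigma\partial_z^2$. The heat equation gives

$$\partial_\theta q=\tfrac12\partial_z^2q,\qquad \partial_\sigma q=\mathcal Dq,\qquad \partial_\sigma^2q=(\mathcal D^2+\nu\partial_z^2)q,\qquad \partial_\sigma^3q=(\mathcal D^3+3\nu\mathcal D\partial_z^2)q.$$

We have $\|\partial_z^kq\|_q=\sqrt{k!}\,\tau^{-k/2}$, $\nu|\sigma|\le\sqrt{\nu\tau}$ and $\sqrt\nu\le u$. Hence

$$\|\partial_\sigma^2q-V_i^2\partial_z^2q\|_q\le\frac{Cu(|V_i|+u)}\tau,\qquad \|\partial_\sigma^3q\|_q\le\frac{C(|V_i|+u)^3}{\tau^{3/2}}. \tag{A.10}$$

Integration by parts in $\zeta_i'$ and in $\zeta_i$ gives

$$\begin{aligned}\partial_{v_B'}p_i&=\tfrac12E'\partial_\sigma^2q,\\ \partial_{v_B}p_i&=\tfrac34E'\{(1-\zeta_i^2)\partial_\sigma^2q\}=\tfrac12E'\partial_\sigma^2q+\tfrac{\sqrt{3v_B}}4E'\{(\zeta_i^3-\zeta_i)\partial_\sigma^3q\}.\end{aligned}$$

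For any function $f$ of $(z,\zeta_i,\zeta_i')$, the Cauchy–Schwarz inequality gives $\|E'f\|_{p_i}^2\le E'\|f\|_q^2$.

If $g_B=g_B'=0$, then $\nabla p_i=\frac12E'\partial_z^2q$, and (A.8) gives $\|\nabla p_i\|_{p_i}\le C/s$. Otherwise $|V_B|>u$ and $g_B+g_B'=V_B^{-2}$. In that case, (A.8) and (A.10) give

$$\|\nabla p_i\|_{p_i}\le\frac Cs\bigg\{\Big|1-\frac{V_i^2}{V_B^2}\Big|+\frac{u(|V_i|+u)}{V_B^2}+g_B\sqrt{\frac\delta s}\,(|V_i|+u)^3\bigg\}.$$

Let $\Xi_i=1+|V_i-V_B|/u$. Then $|V_i|+u\le2|V_B|\Xi_i$ and $|V_i^2-V_B^2|\le3u|V_B|\Xi_i^2$. The first two terms in braces are thus at most $C\Xi_i^2u/|V_B|$.

The third term vanishes unless $|V_B|\le u\ell$. By (A.1), $u\sqrt{\delta/s}=(nu^2)^{-1/4}\le n^{-\beta/3}$. So the third term is at most $8\Xi_i^3n^{-\beta/3}\ell^2u/|V_B|$, and $n^{-\beta/3}\ell^2\le1$ for large $n$. On every block but the first, we conclude that

$$\|\nabla p_i\|_{p_i}\le\frac Cs\,\Xi_i^3\min\Big(1,\frac u{|V_B|}\Big). \tag{A.11}$$

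*Step 5: summation.* Let $j=j(B)$. The variable $V_B$ is centred normal with variance in $[x_j/2,x_j]$. For $i\in B$ with $i>j$, the conditional law of $V_i-V_B$ given $V_B=w$ has mean $\nu w/(x_j-\nu)$ and variance at most $m/n\le4u^2$. Since $2\nu\le u\sqrt{x_j}$,

$$E(\Xi_i^6\mid V_B=w)\le C(1+w^6/x_j^3).$$

The product of this bound and the density of $V_B$ is at most $Cx_j^{-1/2}$. Integrating over $w$, on every block but the first,

$$E\|\nabla p_i\|_{p_i}^2\le\frac{Cu}{s^2\sqrt{x_j}},\qquad E\big(g_B^2+\ell^2g_B'^2\big)\le\frac C{\sqrt{x_j}}\Big\{\frac1{u^3}+\frac{\ell^2}{(u\ell)^3}\Big\}\le\frac C{u^3\sqrt{x_j}}.$$

The sum of $x_{j(B)}^{-1/2}$ over these blocks is at most $2n/m\le u^{-2}$. The first block contributes at most $Cm/s^2\le Cnu/s^2$ to (A.9). Therefore, by (A.1),

$$\mathcal I\le C\Big(\frac1{\delta^2u^5}+\frac{nu}{s^2}\Big)=\frac{2C}{r^2}.$$

Integrating over $\theta$ proves (A.7).

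*Step 6: testing.* Take $\theta_0=t/2$ and $\theta_1=\theta_0+2c\rho$, with $c\le1/4$ so small that the distance in (A.7) is at most $1/6$. For at least one $k\in\{0,1\}$,

$$\mathbb Q_{\theta_k}(|\check\theta-\theta_k|\ge c\rho)\ge5/12.$$

The prior probability that $\sup|\phi|>\kappa n^{-\beta}$ is at most $2ne^{-\ell/2}$, which is below $1/12$ for large $n$. Some realization with $\sup|\phi|\le\kappa n^{-\beta}$ therefore has error probability at least $1/3$. ∎

**Proof of Theorem 2.** Every function $\phi$ in Proposition 1 satisfies

$$|\phi(x)-\phi(x')|\le2\kappa n^{-\beta}\min(1,n|x-x'|)\le2\kappa|x-x'|^\beta. \tag{A.12}$$

Take $\sigma^0=(a+b)/2$ and $\kappa=M/2$. Then $\sigma^0+\phi\in\mathcal C$ for large $n$. ∎

**Proof of Theorem 3.** Since $0<\beta<1$, there is a constant $C_\beta$ such that

$$\sum_kn_k^{-\beta}\min(1,n_kh)\le C_\beta h^\beta$$

for all $h>0$ and every sequence with $n_{k+1}\ge2n_k$. Take $\kappa=M/(2C_\beta)$. Choose $n_1\ge n_0$ so large that $\kappa n_1^{-\beta}/(1-2^{-\beta})\le(b-a)/2$.

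Start from $\sigma^0=(a+b)/2$. At stage $k$, apply Proposition 1 with sample size $n_k$ and centre $\sigma^{k-1}$. This gives $\theta_{n_k}$ and $\sigma^k=\sigma^{k-1}+\phi_k$.

The law of the $n_k$ observations is a nondegenerate normal law, so it is continuous in total variation as a function of $\sigma$. Choose $n_{k+1}\ge2n_k$ so large that any change of $\sigma^k$ by at most $\kappa n_{k+1}^{-\beta}/(1-2^{-\beta})$ in supremum norm moves this law by at most $1/12$.

By the first inequality in (A.12), the uniform limit $\sigma$ of the $\sigma^k$ belongs to $\mathcal C$. At every $n_k$, its error probability is at least $1/3-1/12=1/4$. For the remaining $n$, set $\theta_n=t_n$. ∎

### A.5. Proof of Theorem 4

We may take $\Lambda$ symmetric. Let $\mathcal R$ be the supremum of the root mean squared error over $\sigma\in\mathcal C$ and $0\le\theta\le t$. Every bias is at most $\mathcal R$ in absolute value.

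First let $\sigma$ be the constant $(a+b)/2$. Comparing the biases at $\theta=0$ and $\theta=t$ gives

$$t\,|\operatorname{tr}\Lambda-1|\le2\mathcal R.$$

At $\theta=t$, the eigenvalues of the covariance matrix $\Sigma$ of $Z$ are at least $cs$. Hence

$$\mathcal R^2\ge2\operatorname{tr}(\Lambda\Sigma\Lambda\Sigma)\ge cs^2\sum_i\Lambda_{ii}^2.$$

Now add independent random signs times $Mn^{-\beta}/2$ to the values $\sigma_i$ on a set $N$ of indices, and interpolate linearly. For large $n$, the resulting functions lie in $\mathcal C$ by (A.12). Averaged over the signs, the bias changes by $(M^2\delta/4)\sum_{i\in N}\Lambda_{ii}x_i$. Taking for $N$ the indices with $\Lambda_{ii}>0$, and then those with $\Lambda_{ii}<0$, we get

$$\delta\sum_i|\Lambda_{ii}|x_i\le C\mathcal R.$$

If $\mathcal R<t/4$, then $\operatorname{tr}\Lambda\ge1/2$. Splitting the trace at $x_i=u^2$ gives

$$\frac12\le\sqrt{nu^2}\Big(\sum_i\Lambda_{ii}^2\Big)^{1/2}+u^{-2}\sum_i|\Lambda_{ii}|x_i\le C\mathcal R\Big(\frac{u\sqrt n}s+\frac1{\delta u^2}\Big)=\frac{2C\mathcal R}{ru^{-1/2}}.$$

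Thus $\mathcal R\ge c\min(t,ru^{-1/2})$ in either case.

Choose a parameter at which the root mean squared error is at least $\mathcal R/2$. The error $\xi=\check\theta-\theta$ is a polynomial of degree at most two in jointly normal variables, so $E\xi^4\le81(E\xi^2)^2$ (Janson (1997, Theorem 5.10)). The Paley–Zygmund inequality gives $P(\xi^2\ge E\xi^2/4)\ge1/144$. ∎
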